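\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\Risk}{\mathfrak R}

\title{\bf Optimal estimation of $\mu^T\Sigma^{-1}\mu$ under four moments\\ and beyond square-root sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Weng and Zhou found the minimax rate for estimating $\theta=\mu^T\Sigma^{-1}\mu$ from $n$ sub-Gaussian observations in $\R^p$ when $\Sigma^{-1}\mu$ is $s$-sparse and $s$ is polynomially smaller than $\sqrt p$. We relax both the tail condition and the sparsity condition. Four moments suffice for their rate, and we determine the slower minimax rate under $q\in(2,4)$ moments. Our main result concerns the regime $s\gtrsim\sqrt p$, $p\gtrsim n$, which they left open. Assuming only four moments and a bounded spectrum, we construct an estimator whose risk for bounded $\theta$ is at most of order $(\sqrt p/n)(1+k^{3/2}/n)$, where $k=s\log(ep/s)$. The minimax rate in this regime is therefore $\sqrt p/n$ when $k\lesssim n^{2/3}$, with no logarithmic loss, although $\Sigma$ cannot be estimated consistently. A lower bound shows that the exponent $2/3$ cannot be raised in general.
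\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n\in\R^p$ be i.i.d.\ with mean $\mu$ and covariance matrix $\Sigma$. The functional $\theta=\mu^T\Sigma^{-1}\mu$ measures the signal in the best linear combination of the coordinates, whose weights are $\alpha=\Sigma^{-1}\mu$. Fan, Weng and Zhou (2019), hereafter FWZ, studied its estimation when $\alpha$ has at most $s$ nonzero entries and $\theta\le\tau$. Their main result (Theorems 1 and 2 and Corollary 1 there) identifies the minimax absolute error as
\begin{equation}\label{fwz}
\tau\wedge\Big\{\frac{\tau+\sqrt\tau}{\sqrt n}+\frac{(1+\tau)s\log p}{n}\Big\}.
\end{equation}
It requires sub-Gaussian data and $s\lesssim p^{1/2-c}$ for some $c>0$. FWZ ask what happens when either requirement is dropped. Their Section 3.3 asks for the rate under heavy tails. Their Remark 8 asks for the rate when $s\gtrsim\sqrt p$ and $n\lesssim p\lesssim n^2$. For $\tau\asymp1$, their bounds in that regime leave a gap between $\sqrt p/n$ and $s\log p/n$.

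The rate $\sqrt p/n$ is familiar when the covariance is known. See Collier, Comminges and Tsybakov (2017) for the Gaussian sequence model, and Dicker (2014) and Verzelen and Gassiat (2018) for the Gaussian linear model. With unknown covariance and no sparsity, Verzelen and Gassiat show that consistent estimation fails once $p\ge n^{1+c}$. Kong and Valiant (2018) use polynomial approximations of $\Sigma^{-1}$, and Hong, Li and Pan (2026) use spectral moments to estimate $\theta$ consistently when $p=O(n)$. Neither method exploits sparsity. Work on sparse problems with heavy tails has concentrated on the coefficient vector (Liu, Li and Caramanis, 2019; Merad and Ga\"iffas, 2022; Zhou et al., 2026). Plugging in such an estimator leaves a bias of order $s\log p/n$.

We first show that \eqref{fwz} remains the minimax rate under four moments, and we find the rate that replaces it under $q\in(2,4)$ moments. We then go past $s=\sqrt p$, still with four moments, for covariance matrices with bounded spectrum. When $p\gtrsim n$, $s\gtrsim\sqrt p$ and $s\log(ep/s)\lesssim n^{2/3}$, the minimax rate is \eqref{fwz} with $s\log p$ replaced by $\sqrt p$. For example, if $p=2n$, $s=n^{0.6}$ and $\tau=1$, the bound $n^{-0.4}\log n$ of FWZ becomes $n^{-1/2}$.

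The difficulty in the second result is the absence of a model. In linear regression the noise is centered given the design, so a substitute for $\Sigma^{-1}$ can be tuned to the observed design, as Javanmard and Montanari (2014) do for linear functionals. For Gaussian data the sample mean and covariance are independent. Neither property is available here, so the substitute must be accurate at the population level. We build one by an iteration that only needs to estimate quadratic forms on sparse vectors.

Section 2 describes the model. Section 3 presents the estimators and the minimax results, and Section 4 contains the proofs.

\medskip\noindent\textbf{Notation.} We write $\|u\|_\Sigma=(u^T\Sigma u)^{1/2}$. The operator, Frobenius and nuclear norms of a matrix are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and $\langle A,A'\rangle=\operatorname{tr}(A^TA')$. The map $\psi_T(y)=\operatorname{sign}(y)(|y|\wedge T)$ acts on vectors coordinatewise, and $[y]_0^\tau$ is the point of $[0,\tau]$ nearest to $y$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed numbers $q,\nu,\Lambda$ below and on any constants in the hypotheses.

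\section{Preliminaries and examples}

Fix $q\in(2,4]$, $\nu\ge2$ and $\Lambda>1$. For $1\le s\le p$ and $\tau>0$, let $\cP_q(s,\tau)$ be the set of laws on $\R^p$ such that
\begin{gather}
\|\alpha\|_0\le s,\qquad\theta\le\tau,\qquad\lambda_{\min}(\Sigma)\ge1,\qquad\max_j\Sigma_{jj}\le\Lambda,\label{class}\\
\|u^T(x-\mu)\|_{L^q}\le\nu\|u\|_\Sigma\quad\text{for all }u\in\R^p.\label{mom}
\end{gather}
Condition \eqref{class} is the parameter space of FWZ, after a rescaling of $x$ that leaves $\theta$ unchanged. Their sub-Gaussian laws satisfy \eqref{mom} with $q=4$ and a suitable $\nu$. Let $\cP_q^\circ(s,\tau)$ be the subclass on which $\|\Sigma\|\le\Lambda$. The minimax risks are
\[
\Risk_q=\inf_{\hat\theta}\sup_{\cP_q(s,\tau)}\E|\hat\theta-\theta|,\qquad
\Risk_q^\circ=\inf_{\hat\theta}\sup_{\cP^\circ_q(s,\tau)}\E|\hat\theta-\theta|,
\]
and the rates will be expressed through
\[
\gamma=1-2/q,\qquad k=s\log(ep/s),\qquad k_0=s\log(1+\sqrt p/s).
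\]
We have $k_0\asymp k\asymp s\log p$ when $s\lesssim p^{1/2-c}$, and $k_0\asymp\sqrt p$ when $s\gtrsim\sqrt p$.

\subsection{Portfolios with heavy-tailed returns}
If $x$ is a vector of excess returns, then $\sqrt\theta$ is the largest attainable Sharpe ratio. For $q=4$, condition \eqref{mom} bounds the kurtosis of every portfolio. It admits skewed returns, and multivariate $t$ returns with more than four degrees of freedom.

\subsection{Linear prediction without a linear model}
Suppose $x-e_1$ is centered. Then $1/\theta=1/(\Sigma^{-1})_{11}$ is the residual variance of the best linear predictor of the first coordinate from the others. The vector $\alpha$ is $s$-sparse when that predictor uses $s-1$ variables. Our upper bounds with $\tau=1$ therefore apply to this residual variance, with no assumption on the conditional mean or variance.

\section{Minimax estimation of the functional}

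Arrange the observations in pairs $(x,x')$ and put $z=(x-x')/\sqrt2$. Then $\E zz^T=\Sigma$ and $\|u^Tz\|_{L^q}\le\sqrt2\nu\|u\|_\Sigma$. Divide the pairs into five parts of size $\lfloor n/10\rfloor$. We assume that $n$ exceeds a large constant, since otherwise zero estimators satisfy all our upper bounds.

\subsection{Optimal estimation under finite moments}

For every $\beta\in\R^p$,
\begin{equation}\label{ident}
\theta=L(\beta)+\|\beta-\alpha\|_\Sigma^2,\qquad L(\beta)=2\beta^T\mu-\beta^T\Sigma\beta.
\end{equation}
The estimator of FWZ is the empirical version of $L$ at a Lasso estimate of $\alpha$. We keep this form and replace the Lasso by clipped stochastic mirror descent. The multistage scheme follows Agarwal, Negahban and Wainwright (2012) and Juditsky, Kulunchakov and Tsyntseus (2020). The mirror map is that of Ghai, Hazan and Singer (2020).

The set $\mathcal C=\{\beta:\|\beta\|_2\le\sqrt\tau,\ \|\beta\|_1\le\sqrt{s\tau}\}$ contains $\alpha$. A stage with accuracy $\rho\le1/16$ and starting point $\beta_1\in\mathcal C$ uses the parameters
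\begin{gather*}
\lambda=\rho\sqrt{\tau/s},\qquad T=C_0\sqrt\tau\,\rho^{-1/(q-2)},\qquad\sigma^2=1+\tau\rho^{(q-4)/(q-2)},\\
\eta=\frac{\lambda}{C_1\sigma^2},\qquad b=\frac{s\lambda}p,\qquad N=\Big\lceil\frac{384\log(ep/s)}{\eta\lambda}\Big\rceil,
\end{gather*}
where $C_0,C_1$ are large constants. Let $D$ be the Bregman divergence of
\[
\Phi(\beta)=\sum_{j=1}^p\int_0^{\beta_j-\beta_{1j}}\operatorname{arsinh}(y/b)\,dy.
\]
For $t=1,\dots,N$, take a fresh pair and set
\begin{equation}\label{md}
g_t=z\,\psi_T(z^T\beta_t)-x+\lambda\operatorname{sign}(\beta_t),\qquad
\beta_{t+1}=\arg\min_{\beta\in\mathcal C}\big\{\eta\,\psi_{1/\eta}(g_t)^T\beta+D(\beta,\beta_t)\big\}.
\end{equation}
The stage returns $N^{-1}\sum_{t=1}^N\beta_t$.

Start from $0$ and run stages with $\rho=2^{-4},2^{-5},\dots$ on the first part of the data, each from the output of the preceding one. Let $\hat\alpha$ be the output of the last completed stage, or $0$ if there is none. Let $\hat L(\beta)$ be the average of $2\beta^Tx-(\beta^Tz)^2$ over the second part, and put $\hat\theta_1=[\hat L(\hat\alpha)]_0^\tau$.

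\begin{thm}\label{t1}
For all $n,p,s,\tau$, uniformly over $\cP_q(s,\tau)$,
\[
\E\|\hat\alpha-\alpha\|_2^2\lesssim\frac kn+\tau\Big(\frac kn\Big)^{2\gamma},\qquad
\E|\hat\theta_1-\theta|\lesssim\tau\wedge\Big\{\sqrt{\frac\tau n}+\frac\tau{n^\gamma}+\frac kn+\tau\Big(\frac kn\Big)^{2\gamma}\Big\}.
\]
\end{thm}

The lower bound has the same form, with $k_0$ in place of $k$.

\begin{thm}\label{t2}
For $s\ge2$,
\[
\Risk_q\ge\Risk_q^\circ\gtrsim\tau\wedge\Big\{\sqrt{\frac\tau n}+\frac\tau{n^\gamma}+\frac{k_0}n+\tau\Big(\frac{k_0}n\Big)^{2\gamma}\Big\}.
\]
\end{thm}

\begin{cor}\label{c1}
If $2\le s\lesssim p^{1/2-c}$ for a fixed $c>0$, then $\hat\theta_1$ is rate-optimal and
\[
\Risk_q\asymp\tau\wedge\Big\{\sqrt{\frac\tau n}+\frac\tau{n^\gamma}+\frac{s\log p}n+\tau\Big(\frac{s\log p}n\Big)^{2\gamma}\Big\}.
\]
\end{cor}

\begin{rem}
For $q=4$ this is \eqref{fwz}, on the whole parameter space of FWZ and with no condition linking $n$ to $p$. For $q<4$ and $\tau\asymp1$ the rate is raised to the power $2\gamma<1$, so four moments are also necessary. The transition between the two terms occurs at $s\log p\asymp\sqrt n$ for every $q$.
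\end{rem}

\begin{rem}
The products $z(z^T\alpha)$ have only $q/2$ moments. Accordingly, $\gamma$ is the exponent known from mean estimation and regression without a variance (Cherapanamjeri et al., 2022; Tajdini et al., 2026). Note that \eqref{mom} concerns all linear forms, whereas the robust bounds in Section 3.3 of FWZ assume moments of the coordinates only.
\end{rem}

\subsection{Functional estimation in the dense regime}

Now let $q=4$ and $\|\Sigma\|\le\Lambda$. Let $\tilde\alpha$ keep the $s$ entries of $\hat\alpha$ that are largest in absolute value, and put $\delta=\alpha-\tilde\alpha$. The remainder in \eqref{ident} is $\delta^T\Sigma\delta=g^T\Sigma^{-1}g$, where
\[
g=\Sigma\delta=\E(x-zz^T\tilde\alpha\mid\tilde\alpha).
\]
The vector $g$ can be estimated without bias. The matrix $\Sigma^{-1}$ is out of reach when $p\gtrsim n$. Since $\delta$ is sparse, however, it suffices to find a matrix $M$ with $u^T\Sigma M\Sigma u\approx u^T\Sigma u$ for all sparse $u$.

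\begin{prop}\label{p1}
There is a symmetric matrix $M$, computed from the third part of the data, that always satisfies $\|M\|_F\lesssim\sqrt p$ and $\|M\|\lesssim\sqrt{1+p/n}$, and such that, uniformly over $\cP_4^\circ(s,\tau)$,
\[
\E\sup_{\|u\|_0\le2s,\ \|u\|_2=1}\big|u^T(\Sigma-\Sigma M\Sigma)u\big|\lesssim\frac{\sqrt{(n+p)(k+\log n)}}n.
\]
\end{prop}

The construction solves $\Sigma M\Sigma=\Sigma$ by successive corrections. After each correction the residual matrix is unknown, but its values on sparse vectors can be estimated. We replace it by a known matrix that has nearly the same values and obeys the same norm bounds, and continue. The estimation error depends on both the Frobenius norm and the operator norm of the correction. A plain Richardson step contracts only the first. We add a step on the leading eigenspace of the residual, which has small dimension, so that both norms contract.

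Let $\hat g_1$ and $\hat g_2$ be the averages of $x-zz^T\tilde\alpha$ over the fourth and fifth parts, and define
\[
\hat\theta_2=\big[\hat L(\tilde\alpha)+\hat g_1^TM\hat g_2\big]_0^\tau.
\]
The following is our main result.

\begin{thm}\label{t3}
For all $n,p,s,\tau$,
\[
\sup_{\cP_4^\circ(s,\tau)}\E|\hat\theta_2-\theta|\lesssim\tau\wedge\Big\{\frac{\tau+\sqrt\tau}{\sqrt n}+(1+\tau)\Big(\frac{\sqrt p}n+\frac{k^{3/2}\sqrt{n+p}}{n^2}\Big)\Big\}.
\]
\end{thm}

The last term is the price of not knowing $\Sigma$. The next theorem shows that it cannot be removed.

\begin{thm}\label{t4}
If $2\le s\le n\le p$, then
\[
\Risk_4^\circ\gtrsim\tau\min\Big\{\frac{s}{n\log^6(ep)},\ \frac{s^{3/2}\sqrt p}{n^2},\ \frac p{n^{3/2}}\Big\}.
\]
The bound already holds over the laws in $\cP_4^\circ(s,\tau)$ that are sub-Gaussian with a sufficiently large fixed constant.
\end{thm}

Comparing Theorems \ref{t1}--\ref{t4} gives the following rates.

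\begin{cor}\label{c2}
(a) If $p\gtrsim n$, $s\gtrsim\sqrt p$, $s\ge2$ and $k\lesssim n^{2/3}$, then $\hat\theta_2$ is rate-optimal and
\[
\Risk_4^\circ\asymp\tau\wedge\Big\{\frac{\tau+\sqrt\tau}{\sqrt n}+\frac{(1+\tau)\sqrt p}n\Big\}.
\]
(b) If $\tau\ge1$, $2\le s\le n\le p$ and $s\le(np)^{1/3}\vee(p/\sqrt n)$, then, up to a power of $\log(ep)$, the risk $\Risk_4^\circ$ is of order
\[
\frac\tau{\sqrt n}+\tau\min\Big\{\frac sn,\ \frac{\sqrt p}n\Big(1+\frac{s^{3/2}}n\Big)\Big\}.
\]
\end{cor}

\begin{rem}
The rate in (a) is the lower bound in Proposition 4 of FWZ, which is proved there with Gaussian laws of bounded spectrum. So (a) also holds for the Gaussian and sub-Gaussian subclasses. Apart from cases where the zero estimator is optimal, FWZ attain this rate only for Gaussian data with $\limsup p/n<1$, or sub-Gaussian data with $p=O(n^{1-c})$.
\end{rem}

\begin{rem}
Suppose $p\ge n^{1+c}$ and $n^c(\sqrt p\vee n^{2/3})\le s\le n$. Then the bound in Theorem \ref{t4} exceeds $\tau\sqrt p/n$ by a power of $n$, so the exponent $2/3$ in (a) cannot be raised. If $p\ge n^{3/2}$, part (b) covers every $s\le n$.
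\end{rem}

\begin{rem}
Theorem \ref{t3} bounds the largest eigenvalue of $\Sigma$, whereas FWZ and Theorem \ref{t1} bound only its diagonal. The tuning of both estimators uses $s$ and $\tau$. Computing $\hat\theta_1$ takes one pass of convex programs, but computing $M$ takes time exponential in $k$. Our bounds do not match when $n\le p\ll n^{3/2}$ and $s$ is well above the range in (b), or when $q<4$ and $s\gg\sqrt p$.
\end{rem}

\section{Proof of the main results}

Section 4.1 proves the two lemmas behind Proposition \ref{p1}. Sections 4.2--4.5 prove the theorems in order, and Section 4.6 records standard results. Symbols introduced within a proof are local to it.

\subsection{Technical lemmas}

The first lemma estimates a quadratic form of a mean at high confidence from two moments. The median of block $U$-statistics (Joly and Lugosi, 2016) gives a bound with $\|Y\|_FB/N$, and we need $\|Y\|_F\sqrt B/N$. The combination of symmetrization and bounded differences is borrowed from Lugosi and Mendelson (2019).

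\begin{lem}\label{l1}
Let $\xi$ have mean $a$, with $\|a\|_2\le C$ and $\operatorname{cov}(\xi)\preceq CI$ for a known constant $C$. Let $Y$ be a given symmetric matrix and let $1\le B\le N$ be integers. From $2N$ independent copies of $\xi$ one can compute $\hat y$ such that, with probability at least $1-e^{-B/25}$,
\[
|\hat y-a^TYa|\lesssim r:=\|Y\|\sqrt{B/N}+\|Y\|_F\sqrt B/N.
\]
\end{lem}

\begin{proof}
Form $2B$ blocks of size $\lfloor N/B\rfloor$, and write their means as $a+a_i$ and $a+b_j$ for $i,j\le B$. The vectors $a_i,b_j$ are independent and centered, with covariances at most $\varsigma^2I$, where $\varsigma^2=2CB/N$. Let $H(y)$ be the $B\times B$ matrix with entries $(a+a_i)^TY(a+b_j)-y$. Put $y^*=a^TYa$ and
\[
\|H\|_\square=\max_{\mathcal I,\mathcal J}\Big|\sum_{i\in\mathcal I,\,j\in\mathcal J}H_{ij}\Big|.
\]

We first bound $\E\|H(y^*)\|_\square$. The terms $a_i^TYa$ and $a^TYb_j$ contribute at most $2B^2\varsigma\|Ya\|_2$. For a fixed bounded set $\mathcal W$, symmetrization and contraction give, with independent signs $\epsilon_i$,
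\begin{equation}\label{sym}
\E\sup_{w\in\mathcal W}\sum_i|a_i^Tw|\le B\varsigma\sup_{w\in\mathcal W}\|w\|_2+2\,\E\sup_{w\in\mathcal W}\sum_i\epsilon_ia_i^Tw.
\end{equation}
Apply this, conditionally on the $b_j$, to the set of vectors $w_{\mathcal J}=\sum_{j\in\mathcal J}Yb_j$. The last supremum is at most $\sum_j|(\sum_i\epsilon_ia_i)^TYb_j|$, whose mean is at most $B^{3/2}\varsigma^2\|Y\|_F$. Applying \eqref{sym} to the $b_j$ gives
\[
\E\max_{\mathcal J}\|w_{\mathcal J}\|_2\le\E\sup_{\|v\|_2\le1}\sum_j|b_j^TYv|\le B\varsigma\|Y\|+2\sqrt B\,\varsigma\|Y\|_F.
\]
Altogether, for a known constant $C'$,
\[
\E\|H(y^*)\|_\square\le2B^2\varsigma\|Ya\|_2+B^2\varsigma^2\|Y\|+4B^{3/2}\varsigma^2\|Y\|_F\le C'B^2r.
\]

Let $d(y)\le B$ be the least total number of rows and columns whose deletion from $H(y)$ leaves $\|\cdot\|_\square\le20C'B^2r$. Markov's inequality gives $\PP\{d(y^*)>0\}\le1/20$, so $\E d(y^*)\le B/20$. Changing one block changes one row or column, and hence changes $d(y^*)$ by at most one. By the bounded differences inequality, $\PP\{d(y^*)>B/4\}\le e^{-B/25}$.

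Let $\hat y$ be the smallest $y$ with $d(y)\le B/4$, or $0$ if there is none. If $d(y^*)\le B/4$, then at least $B/2$ rows and $B/2$ columns survive the deletions for both $\hat y$ and $y^*$. Summing the entries of $H(\hat y)-H(y^*)$ over them gives $|\hat y-y^*|B^2/4\le40C'B^2r$.
\end{proof}

The second lemma is deterministic. Put $\omega=1/(8\Lambda^2)$ and $\varrho=1-\omega^4/2$.

\begin{lem}\label{l2}
Let $I\preceq\Sigma\preceq\Lambda I$, and let $R$ be symmetric with $\|R\|\le r$. Let $\bar R$ be the part of the spectral decomposition of $R$ with eigenvalues of modulus above $r/2$. Let the columns of $U$ be orthonormal eigenvectors of $R$ for all eigenvalues of modulus above $\omega r$. Given $\hat S\succeq I$, put
\[
K=U\hat S^{-1}U^T,\qquad Y=\omega^3(K\bar RK+\omega R).
\]
Then $\|Y\|\le r$ and $\|Y\|_F\le\|R\|_F$. If moreover $\|\hat S-U^T\Sigma U\|\le\omega$, then
\[
\|R-\Sigma Y\Sigma\|_F\le\varrho\|R\|_F,\qquad\|R-\Sigma Y\Sigma\|\le\varrho r.
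\]
\end{lem}

\begin{proof}
The bounds on $Y$ follow from $\|K\|\le1$. Let $P=UU^T$, $H=\Sigma K\bar RK\Sigma$ and $G=H+\omega\Sigma R\Sigma$, so that $\Sigma Y\Sigma=\omega^3G$. We have
\[
\|P\Sigma K-P\|=\|(U^T\Sigma U-\hat S)\hat S^{-1}\|\le\omega.
\]
Since $\bar R=P\bar RP$, it follows that
\begin{equation}\label{php}
\|PHP-\bar R\|\le3\omega r,\qquad\|PHP-\bar R\|_*\le3\omega\|\bar R\|_*.
\end{equation}
Also $\|G\|\le r/(4\omega)$ and $\|G\|_F\le\|R\|_F/(4\omega)$, because $2\Lambda^2=1/(4\omega)$.

\emph{Frobenius norm.} We have $\|R-PRP\|\le\omega r$, $\|H\|_*\le\Lambda^2\|\bar R\|_*$ and $\langle\bar R,R\rangle\ge r\|\bar R\|_*/2$. Hence
\[
\langle H,R\rangle=\langle PHP,R\rangle+\langle H,R-PRP\rangle\ge r\|\bar R\|_*\big(\tfrac12-3\omega-\Lambda^2\omega\big)\ge0.
\]
As $\langle\Sigma R\Sigma,R\rangle\ge\|R\|_F^2$, we get $\langle G,R\rangle\ge\omega\|R\|_F^2$. Therefore
\[
\|R-\omega^3G\|_F^2\le(1-2\omega^4+\omega^4/16)\|R\|_F^2\le\varrho^2\|R\|_F^2.
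\]

\emph{Operator norm.} Write $(R-\omega^3G)/r$ in blocks, according to the range of $\bar R$ and its orthogonal complement. By \eqref{php}, the first diagonal block of $G$ is within $(3+\Lambda^2)\omega r\le r/2$ of $\bar R$. So the two diagonal blocks and the off-diagonal block have norms at most
\[
a_1=1-\omega^3/2,\qquad a_2=1/2+\omega^2/4,\qquad a_3=\omega^2/4.
\]
Since $a_1-a_2\ge1/4$, the whole matrix has norm at most $a_1+a_3^2/(a_1-a_2)\le1-\omega^3/2+\omega^4/4\le\varrho$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Let $h(w)=w^2/(1+w/\sqrt\tau)$, which is convex and increasing on $[0,\infty)$. In a stage with accuracy $\rho$ we track the convex function
\[
V_\rho(\beta)=h(\|\beta-\alpha\|_\Sigma)+\lambda\|\beta-\alpha\|_1.
\]
For $\beta\in\mathcal C$ we have $\|\beta-\alpha\|_2\le\|\beta-\alpha\|_\Sigma\wedge2\sqrt\tau$, and so
\begin{equation}\label{l2h}
\|\beta-\alpha\|_2^2\le3h(\|\beta-\alpha\|_\Sigma).
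\end{equation}
Write $\Delta_t=\beta_t-\alpha$, $w=\|\Delta_t\|_\Sigma$ and $V_t=V_\rho(\beta_t)$. Let $\E_t$ denote expectation given the past.

\emph{Step 1: the mean of $g_t$.} Let $\beta'=\alpha+\Delta_t/(1+w/\sqrt\tau)$, so that $\|\beta'\|_\Sigma\le2\sqrt\tau$. By monotonicity of $\psi_T$, the bound $|y-\psi_T(y)|\le T^{2-q}|y|^{q-1}$ and H\"older's inequality,
\[
\E_t[z^T\Delta_t\,\psi_T(z^T\beta_t)]\ge\E_t[z^T\Delta_t\,\psi_T(z^T\beta')]\ge\mu^T\Delta_t+h(w)-CT^{2-q}\tau^{(q-1)/2}w.
\]
For $C_0$ large, the subtracted term is at most $\rho\sqrt\tau w$. By sparsity,
\[
\operatorname{sign}(\beta_t)^T\Delta_t\ge\|\beta_t\|_1-\|\alpha\|_1\ge\|\Delta_t\|_1-2\sqrt s\,w.
\]
Thus $\E_tg_t^T\Delta_t\ge V_t-3\rho\sqrt\tau w$. Since $h(w)\ge(w^2\wedge\sqrt\tau w)/2$ and $\rho\le1/16$, we have $3\rho\sqrt\tau w\le h(w)/2+9\rho^2\tau$. Hence
\begin{equation}\label{drift}
\E_tg_t^T\Delta_t\ge V_t/2-9\rho^2\tau.
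\end{equation}

\emph{Step 2: the second moments of $g_t$.} H\"older's inequality gives
\[
\E_t\big[z_j^2\psi_T(z^T\beta_t)^2\big]\le T^{4-q}\|z_j\|_{L^q}^2\|\psi_T(z^T\beta_t)\|_{L^q}^{q-2}.
\]
If $w\le\sqrt\tau$, this is $\lesssim T^{4-q}\tau^{(q-2)/2}\lesssim\sigma^2$. Otherwise it is $\lesssim T^2\lesssim\sigma^2/\rho$, and in that case $V_t\ge\tau/2$. Also $\E x_j^2\le\Lambda(1+\tau)$, because $\mu_j^2\le\Sigma_{jj}\theta$, and $\lambda^2\le\tau$. So for $C_1$ large,
\begin{equation}\label{var}
\eta\max_j\E_tg_{tj}^2\le\frac\lambda{64}\Big(1+\frac{V_t}{\rho\tau}\Big).
\end{equation}

\emph{Step 3: one stage.} Put $\bar g=\psi_{1/\eta}(g_t)$ and $D_t=D(\alpha,\beta_t)$, and define $y_j$ by $b\sinh y_j=\beta_{tj}-\beta_{1j}$. The optimality condition in \eqref{md} and convex conjugation give
\begin{align*}
\eta\bar g^T\Delta_t-D_t+D_{t+1}
&\le\sup_{\beta\in\R^p}\big\{\eta\bar g^T(\beta_t-\beta)-D(\beta,\beta_t)\big\}\\
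&=\sum_jb\big\{\cosh(y_j-\eta\bar g_j)-\cosh y_j+\eta\bar g_j\sinh y_j\big\}\\
&\le\eta^2\sum_j\big(|\beta_{tj}-\beta_{1j}|+b\big)\bar g_j^2.
\end{align*}
The last line uses $e^y-1-y\le y^2$ for $|y|\le1$, and $\cosh y\le|\sinh y|+1$. Since $|g_{tj}-\bar g_j|\le\eta g_{tj}^2$,
\[
\E_tg_t^T\Delta_t\le\eta^{-1}\E_t(D_t-D_{t+1})+\eta\max_j\E_tg_{tj}^2\cdot\big(2\|\Delta_t\|_1+\|\Delta_1\|_1+s\lambda\big).
\]
The last bracket, multiplied by $\lambda$, is at most $2V_t+V_1+\rho^2\tau$. It is also at most $7\rho\tau$, by the definition of $\mathcal C$. So by \eqref{var} the last term is at most $(9V_t+V_1+\rho^2\tau)/64$. With \eqref{drift}, this gives
\begin{equation}\label{onestep}
V_t/4\le\eta^{-1}\E_t(D_t-D_{t+1})+V_1/64+10\rho^2\tau.
\end{equation}
For $y\ge0$ we have $\operatorname{arsinh}(y/b)\le\log(p/s)+2y/\lambda$. Hence, by \eqref{l2h},
\[
D_1=\Phi(\alpha)\le\log(p/s)\|\Delta_1\|_1+2\|\Delta_1\|_2^2/\lambda\le6\log(ep/s)V_1/\lambda\le\eta NV_1/64.
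\]
Average \eqref{onestep} over $t$ and use convexity. The output $\bar\beta$ of the stage satisfies
\begin{equation}\label{stage}
\E V_\rho(\bar\beta)\le\E V_\rho(\beta_1)/8+40\rho^2\tau.
\end{equation}

\emph{Step 4: conclusion.} We have $V_{1/8}(0)\le2\tau$ and $V_{\rho/2}\le V_\rho$. By \eqref{stage} and induction, every stage ends with $\E V_\rho(\bar\beta)\le128\rho^2\tau$. The length of a stage is of order $k(\tau^{-1}\rho^{-2}+\rho^{-1/\gamma})$, which grows geometrically. Let $\rho$ be the accuracy of the last completed stage, or $1/8$ if there is none. The next stage does not fit in the sample, so $n\lesssim k(\tau^{-1}\rho^{-2}+\rho^{-1/\gamma})$. Consequently
\[
\E h(\|\hat\alpha-\alpha\|_\Sigma)\le128\rho^2\tau\lesssim k/n+\tau(k/n)^{2\gamma}.
\]
With \eqref{l2h}, this proves the bound for $\hat\alpha$.

For fixed $\beta$, Theorem \ref{vbe} with exponents $2$ and $q/2$ gives
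\begin{equation}\label{Lhat}
\E|\hat L(\beta)-L(\beta)|\lesssim\|\beta\|_\Sigma n^{-1/2}+\|\beta\|_\Sigma^2n^{-\gamma}.
\end{equation}
Condition on $\hat\alpha$ and let $w=\|\hat\alpha-\alpha\|_\Sigma$. If $w\le\sqrt\tau$, then \eqref{ident} and \eqref{Lhat} bound the conditional risk by $2h(w)+C(\sqrt{\tau/n}+\tau n^{-\gamma})$. If $w>\sqrt\tau$, the loss is at most $\tau\le2h(w)$. Taking expectations, and recalling that the loss never exceeds $\tau$, completes the proof.\qed

\subsection{Proof of Theorem \ref{t2}}

It suffices to bound $\Risk_q^\circ$ below by the minimum of $\tau$ and each of the four terms. Each bound follows from Theorem \ref{fuzzy}. We combine the sparse prior of Collier, Comminges and Tsybakov (2017) with rare large observations, as in Devroye et al.\ (2016).

\emph{The sparse prior.} Let $m=(s-1)\wedge\lfloor\sqrt{p-1}\rfloor$ and $k_1=m\log\{1+(p-1)/m^2\}\asymp k_0$. Let $t$ have a prescribed norm and equal positive entries on a uniformly random $m$-subset of $\{2,\dots,p\}$. Let $t'$ be an independent copy. The overlap of their supports is hypergeometric, so its moment generating function is at most the binomial one. Thus
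\begin{equation}\label{overlap}
\E\exp\big(k_1t^Tt'/\|t\|_2^2\big)\le\Big\{1+\frac m{p-1}(e^{k_1/m}-1)\Big\}^m\le e.
\end{equation}

\emph{Terms due to the mean.} Take Gaussian laws with $\Sigma=I$. The two means $\sqrt\tau e_1$ and $(\sqrt\tau-n^{-1/2})_+e_1$ give the bound $\tau\wedge\sqrt{\tau/n}$. Next compare $\mu=0$ with $\mu=t$, where $\|t\|_2^2=\tau\wedge(k_1/n)$. By \eqref{overlap}, $1+\chi^2=\E e^{nt^Tt'}\le e$. This gives $\tau\wedge(k_0/n)$.

\emph{A family of mixtures.} Let $\bar c=(1+\Lambda)/2$, and let $c_0$ be a small constant. Take $\varepsilon\in(0,1/2]$ and put $a=c_0^2\varepsilon^\gamma$. Take a vector $t\perp e_1$ with $\|t\|_2\le1$, and a symmetric matrix $A$ with $Ae_1=0$ and $\|A\|\le c_0$. Let $\mu=\sqrt\tau e_1$, and draw $x-\mu$ as
\begin{equation}\label{mix}
\begin{cases}
N\big(0,\ \bar cI+(\bar c+a)A/(1-\varepsilon)\big)&\text{with probability }1-\varepsilon,\\
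N(0,\bar cI)\pm\sqrt{a/\varepsilon}\,(e_1+w),\quad w\sim N(t,I),&\text{with probability }\varepsilon.
\end{cases}
\end{equation}
The sign is fair, and all the ingredients are independent. Then
\[
\Sigma=(\bar c+a)(I+A)+a(e_1+t)(e_1+t)^T.
\]
Since $\sqrt{a/\varepsilon}=c_0\varepsilon^{-1/q}$, we have $\|u^T(x-\mu)\|_{L^q}\le(3^{1/4}\sqrt{\bar c}+Cc_0)\|u\|_2$. So for small $c_0$, condition \eqref{mom} holds and $I\preceq\Sigma\preceq\Lambda I$. With $Q=t^T(I+A)^{-1}t\in[0,2]$, the Sherman--Morrison formula gives
\begin{equation}\label{sm}
\alpha=\frac{\sqrt\tau}{\bar c+a}\Big(e_1-\frac{a\{e_1+(I+A)^{-1}t\}}{\bar c+2a+aQ}\Big),\qquad
\theta=\frac\tau{\bar c+a}\Big(1-\frac a{\bar c+2a+aQ}\Big).
\end{equation}
Thus the law belongs to $\cP_q^\circ(s,\tau)$ whenever $(I+A)^{-1}t$ is $(s-1)$-sparse, and $\partial\theta/\partial Q\asymp\tau\varepsilon^{2\gamma}$.

\emph{Terms due to the covariance.} Take $A=0$. For $t=0$ and $\varepsilon=1/(2n)$, the sample is within total variation $1/2$ of a sample from $N(\mu,\bar cI)$. The two functionals are $\tau/(\bar c+2a)$ and $\tau/\bar c$. This gives the bound $\tau n^{-\gamma}$.

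Finally, compare $t=0$ with the sparse prior, and reveal all the ingredients of \eqref{mix}. Provided $2n\varepsilon\|t\|_2^2\le k_1$, \eqref{overlap} gives
\[
1+\chi^2=\E(1-\varepsilon+\varepsilon e^{t^Tt'})^n\le\E e^{2n\varepsilon t^Tt'}\le e.
\]
The functionals differ by order $\tau\varepsilon^{2\gamma}\|t\|_2^2$. The choice $\|t\|_2=1$, $2\varepsilon=1\wedge(k_1/n)$ gives the bound $\tau\{1\wedge(k_0/n)\}^{2\gamma}$. For $q=4$ one may equally take $\varepsilon=1/2$ and $\|t\|_2^2=1\wedge(k_1/n)$, and the laws are then sub-Gaussian.\qed

\subsection{Proof of Proposition \ref{p1} and Theorem \ref{t3}}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $\cN$ be a union of $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2s\wedge p$, and put $\|A\|_\cN=\max_{u\in\cN}|u^TAu|$. By Theorem \ref{net} we can take $\log|\cN|\lesssim k$, and it suffices to bound $\E\|\Sigma-\Sigma M\Sigma\|_\cN$. Let $B=\lceil25\log(n|\cN|)\rceil\lesssim k+\log n$.

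Given estimates $\hat y_u$ indexed by a finite set of vectors, to \emph{fit} a matrix in a compact set means to minimize $\max_u|u^TRu-\hat y_u|$ over that set. Suppose the target matrix lies in the set and every estimate has error at most $\epsilon$. Then the fitted quadratic form is within $2\epsilon$ of the target at these vectors.

For $j\ge0$ define
\begin{gather*}
N_j=\lfloor c_2n\varrho^{j/2}\rfloor,\qquad r_j=C_3\sqrt{1+p/n}\,\varrho^{j/2},\qquad F_j=\Lambda\sqrt p\,\varrho^j,\\
\mathcal R_j=\{R=R^T:\ \|R\|\le r_j,\ \|R\|_F\le F_j\}.
\end{gather*}
Choose $c_2$ so that $4\sum_jN_j\le\lfloor n/10\rfloor$. Let $J$ be the first index with $N_J<C_2B$, where $C_2$ is large. Then choose $C_3\ge\Lambda$ so large that
\begin{equation}\label{dim}
\frac{F_j^2}{\omega^2r_j^2}\le\frac{\Lambda^2n\varrho^j}{\omega^2C_3^2}\le\frac{N_j}{C_2}\qquad\text{for }j<J.
\end{equation}
We have $\Sigma\in\mathcal R_0$ and $r_J\lesssim r_0(1\wedge B/n)\le r_0\sqrt{B/n}$. If $J=0$, then $M=0$ has the required properties. Assume $J\ge1$.

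From $N_0$ pairs, estimate $u^T\Sigma u=\E(u^Tz)^2$ for each $u\in\cN$ by the median of $B$ means. Fit $R_0\in\mathcal R_0$ to these estimates. By Theorem \ref{mm}, $\|\Sigma-R_0\|_\cN\lesssim\sqrt{B/n}$ with probability at least $1-1/n$. For $j=0,\dots,J-1$, perform the following two steps with fresh pairs. Probabilities are conditional on the earlier steps.

\emph{Correction.} Let $U$ be as in Lemma \ref{l2} for $R=R_j$ and $r=r_j$. By \eqref{dim}, it has $d\le N_j/C_2$ columns. From $N_j$ pairs, estimate $v^TU^T\Sigma Uv$ by the median of $B+18d$ means, for each $v$ in a $1/4$-net of the unit sphere of $\R^d$. Fit $\hat S$ subject to $I\preceq\hat S\preceq\Lambda I$. By Theorems \ref{mm} and \ref{net}, with probability at least $1-1/n$,
\[
\|\hat S-U^T\Sigma U\|\lesssim\sqrt{(B+18d)/N_j}\le\sqrt{19/C_2}.
\]
For $C_2$ large this error is at most $\omega$. Let $Y_j$ be the matrix in Lemma \ref{l2}, with $K=0$ if $d=0$. On this event, the unknown matrix
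\[
R_j^+=R_j-\Sigma Y_j\Sigma
\]
belongs to $\mathcal R_{j+1}$.

\emph{Replacement.} For $u\in\cN$, the vector $\xi=z(z^Tu)$ has mean $\Sigma u$. Its covariance is at most $CI$, by \eqref{mom} and the Cauchy--Schwarz inequality. Apply Lemma \ref{l1} with $2N_j$ pairs to estimate $u^T\Sigma Y_j\Sigma u$, and hence $u^TR_j^+u$. With probability at least $1-1/n$, all the errors are at most of order
\[
r_j\sqrt{B/N_j}+F_j\sqrt B/N_j\lesssim r_j\sqrt{B/N_j}\lesssim r_0\sqrt{B/n}\,\varrho^{j/4},
\]
where we used \eqref{dim}. Fit $R_{j+1}\in\mathcal R_{j+1}$ to these estimates.

When both steps succeed, $\|R_j^+-R_{j+1}\|_\cN$ obeys the last bound. In every case it is $\lesssim r_j$. Since failure has probability at most $2/n$,
\[
\E\|R_j^+-R_{j+1}\|_\cN\lesssim r_0\sqrt{B/n}\,\varrho^{j/4}.
\]
In the same way, $\E\|\Sigma-R_0\|_\cN\lesssim r_0\sqrt{B/n}$.

Set $M=\sum_{j<J}Y_j$. Lemma \ref{l2} gives $\|M\|\le\sum_jr_j\lesssim\sqrt{1+p/n}$ and $\|M\|_F\le\sum_jF_j\lesssim\sqrt p$. Finally,
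\[
\Sigma-\Sigma M\Sigma=(\Sigma-R_0)+\sum_{j<J}(R_j^+-R_{j+1})+R_J.
\]
Hence $\E\|\Sigma-\Sigma M\Sigma\|_\cN\lesssim r_0\sqrt{B/n}\asymp\sqrt{(n+p)B}/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The loss is at most $\tau$, so we may assume $k\le n$. Since $\tilde\alpha$ is a best $s$-sparse approximation of $\hat\alpha$, we have $\|\delta\|_2\le2\|\hat\alpha-\alpha\|_2$. Theorem \ref{t1} gives $\E\|\delta\|_2^2\lesssim(1+\tau)k/n$. By \eqref{ident} and $g=\Sigma\delta$,
\[
|\hat\theta_2-\theta|\le|\hat L(\tilde\alpha)-L(\tilde\alpha)|+|\hat g_1^TM\hat g_2-g^TMg|+|\delta^T(\Sigma-\Sigma M\Sigma)\delta|.
\]
As $\|\tilde\alpha\|_\Sigma^2\le\Lambda\tau$, the first term has mean $\lesssim(\tau+\sqrt\tau)/\sqrt n$ by \eqref{Lhat}.

Given $\tilde\alpha$ and $M$, the vectors $\hat g_1,\hat g_2$ are independent, with mean $g$ and covariance at most $C(1+\tau)I/n$. The second term therefore has conditional mean at most of order
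\[
\frac{1+\tau}n\|M\|_F+\sqrt{\frac{1+\tau}n}\,\|M\|\,\|g\|_2.
\]
Its mean is thus $\lesssim(1+\tau)\{\sqrt p+\sqrt{k(1+p/n)}\}/n\lesssim(1+\tau)\sqrt p/n$, because $k\le n\wedge p$.

The vector $\delta$ is $2s$-sparse and independent of $M$. By Proposition \ref{p1}, the third term has mean at most of order
\[
(1+\tau)\,k\sqrt{(n+p)(k+\log n)}/n^2.
\]
If $k\ge\log n$, this is the last term of the theorem. Otherwise it is $\lesssim(1+\tau)\sqrt p/n$.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}

Let $\Gamma=\min\{s/\log^6(ep),\ s^{3/2}\sqrt p/n,\ p/\sqrt n\}$. We must show that $\Risk_4^\circ\gtrsim\tau\Gamma/n$. We fix a small constant $c_1$, and then a large constant $C_*$. If $\Gamma\le C_*\sqrt p$, then $\Gamma\lesssim k_0\wedge n$, and the last paragraph of Section 4.3 applies. So assume $\Gamma>C_*\sqrt p$. Then $s\ge\sqrt p$, and both $s$ and $p$ exceed $C_*^2$.

We use the sub-Gaussian laws \eqref{mix} with $\varepsilon=1/2$, and regard $t$ and $A$ as objects in dimension $d=p-1$. The sample can be simulated from the independent variables
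\[
Y\sim N(\sqrt n\,t,I_d),\qquad X_1,\dots,X_n\sim N(0,I_d+c'A),\qquad c'=2(\bar c+a)/\bar c.
\]
By \eqref{sm} and Theorem \ref{fuzzy}, it suffices to find two priors under which $nQ$ differs by order $\Gamma$ and the laws of $(Y,X)$ are close.

Under the first prior, an undetectable perturbation $A$ adds a little variance to each coordinate of $Y$. Under the second, a sparse signal imitates that variance. Such an imitation was used for the sequence model by Comminges et al.\ (2021). We obtain it by moment matching, as in Cai and Low (2011).

\emph{Step 1: the priors.} Put
\[
\rho=\frac s{4d},\qquad m=\frac s{12},\qquad\kappa^2=\frac{c_1\Gamma}s,\qquad\sigma^2=\frac{\kappa^2m}d=\frac{\kappa^2\rho}3.
\]
Let $\pi_1$ put mass $1-\rho$ at zero and spread mass $\rho$ uniformly on $[-1,1]$. Let $\pi=\pi_1*N(0,\sigma^2)$ and $\ell=\lceil\log p\rceil$.

The Legendre polynomials satisfy $|P_l^{(i)}|\le l^{2i}$ on $[-1,1]$, by Markov's polynomial inequality. So for $l\le\ell$, the numbers
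\[
b_l=\int P_l\,d(\pi-\pi_1)=\sum_{i\ge1}\frac{\sigma^{2i}}{2^ii!}\int P_l^{(2i)}\,d\pi_1
\]
satisfy $|b_l|\le e^{\sigma^2\ell^4/2}-1\le\sigma^2\ell^4$. The function $\sum_{l=1}^\ell(l+\frac12)b_lP_l$ has integral zero over $[-1,1]$. Its modulus there is at most $2\sigma^2\ell^6\le\rho/2$. Add it to the density of the continuous part of $\pi_1$. The result is a probability measure $\pi_0$ on $[-1,1]$, with mass $1-\rho$ at zero and the same first $\ell$ moments as $\pi$.

Under prior $i\in\{0,1\}$, draw $\zeta\sim\pi_i^{\otimes d}$ and set $t=(I+A)\zeta/\sqrt n$. Under prior $0$, take $A=0$. Under prior $1$, take
\[
A=\kappa(uv^T+vu^T),\qquad u=\zeta/\sqrt m,\qquad v\sim N(0,I_d/d)\text{ independent of }\zeta.
\]
In both cases $(I+A)^{-1}t=\zeta/\sqrt n$ and $nQ=\zeta^T(I+A)\zeta$.

Under prior $0$, $nQ$ has mean $m+c_1\Gamma/12$ and variance at most $s$. Under prior $1$, we have $\E\|u\|_2^2=\E\|v\|_2^2=1$ and
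\begin{equation}\label{small}
\E(u^T\zeta-\sqrt m)^2\le1,\qquad\E(v^T\zeta)^2\le1,
\end{equation}
so $\E|nQ-m|\lesssim\sqrt s$. Recall that $\Gamma>C_*\sqrt s$. Hence there are events of prior probability at least $0.99$ on which $\|\zeta\|_0\le s-1$, $\|t\|_2\le1$, $\|A\|\le c_0$, and the values of $nQ$ under the two priors are at least $c_1\Gamma/24$ apart. Under prior $1$ we choose this event inside $\mathcal G=\{\|u\|_2^2\vee\|v\|_2^2\le2\}$.

Conditioning on these events moves each mixture by at most $0.01$ in total variation. We may therefore compare the unconditioned mixtures, with $X_i\sim N(0,I+c'A1_{\mathcal G})$ under prior $1$.

\emph{Step 2: the law of $Y$.} Under prior $1$, replace $\sqrt n\,t$ by $\zeta+\kappa\sqrt m\,v$. By \eqref{small}, the difference has expected norm at most $2\kappa$. So the joint law of $(Y,X)$ moves by at most $\kappa$ in total variation. We work with this modified law from now on.

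The coordinates of $Y$ are now i.i.d.\ with law $\pi*N(0,1)$, against $\pi_0*N(0,1)$ under prior $0$. The $l$th moments of $\pi$ and $\pi_0$ agree for $l\le\ell$, and have modulus at most $(1+\sigma\sqrt l)^l$. By the Hermite expansion and the Cauchy--Schwarz inequality, the squared total variation distance for one coordinate is at most
\[
\sum_{l>\ell}\frac{(1+\sigma\sqrt l)^{2l}}{l!}\le\sum_{l>\ell}\big(2e/l+2e\sigma^2\big)^l\lesssim p^{-4}.
\]
The two laws of $Y$ are thus within $C/p$ of each other.

\emph{Step 3: the law of $X$ given $Y$.} It remains to show that, under prior $1$, the law of $(Y,X)$ is close to the product of the law of $Y$ and $N(0,I)^{\otimes n}$. Let $(\zeta',v')$ be a conditionally independent copy of $(\zeta,v)$ given $Y$, and define $u',A',\mathcal G'$ from it. The $\chi^2$-divergence between the two laws satisfies
\[
1+\chi^2=\E\det\big(I-c'^2AA'1_{\mathcal G\cap\mathcal G'}\big)^{-n/2}.
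\]
Let $G$ be the $2\times2$ matrix $(u,v)^T(u',v')$. On $\mathcal G\cap\mathcal G'$ its entries are at most $2$ in modulus, and
\[
\det(I-c'^2AA')=1-2c'^2\kappa^2(G_{11}G_{22}+G_{12}G_{21})+c'^4\kappa^4(\det G)^2.
\]
Therefore
\begin{equation}\label{chi}
1+\chi^2\le\E\exp\big\{Cn\kappa^2\big(|G_{11}G_{22}|+G_{12}^2+G_{21}^2\big)1_{\mathcal G\cap\mathcal G'}\big\}.
\end{equation}

Each entry of $G$ is a sum of $d$ i.i.d.\ terms. Let $f_0$ and $f_1$ be the densities of $Y_j$ given $\zeta_j=0$ and given $\zeta_j\ne0$. Its marginal density $f$ is at least $f_0/2$, so $\int f_1^2/f\le2e$. Conditional independence and the Cauchy--Schwarz inequality give, for $l\ge2$,
\begin{equation}\label{post}
\PP(\zeta_j\zeta_j'\ne0)\le2e\rho^2,\qquad
\E|\sqrt d\,\zeta_jv_j'|^l\le\rho\,\E\Big[\frac{f_1}f(Y_j)\,|\sqrt d\,v_j'|^l\Big]\le C\rho\,l!.
\end{equation}
The first bound gives $0\le\E G_{11}\lesssim s/p$. Moreover,
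\[
0\le\E G_{22}=\E\|\E(v\mid Y)\|_2^2\le\E\|\E(v\mid Y,\zeta)\|_2^2\le\sigma^2\lesssim\kappa^2s/p,
\]
and $(\E G_{12})^2=(\E G_{21})^2\le\E G_{11}\,\E G_{22}$.

Let $Z=G-\E G$, whose entries are at most $3$ in modulus on $\mathcal G\cap\mathcal G'$. Theorem \ref{bern}, with \eqref{post} and the normality of $v_j$ and $v_j'$, gives
\begin{gather*}
\PP(|Z_{11}|>y)\le2e^{-c(py^2\wedge sy)},\qquad\PP(|Z_{22}|>y)\le2e^{-cp(y^2\wedge y)},\\
\PP(|Z_{12}|>y)=\PP(|Z_{21}|>y)\le2e^{-c(py^2\wedge\sqrt{sp}\,y)}.
\end{gather*}
Since $\sqrt p\le s\le p$, it follows that
\[
W=\big\{1+\sqrt p\,(|Z_{11}|+|Z_{22}|)+sZ_{11}^2+pZ_{22}^2+\sqrt{sp}\,(Z_{12}^2+Z_{21}^2)\big\}1_{\mathcal G\cap\mathcal G'}
\]
satisfies $\PP(W>y)\le Ce^{-cy}$, with constants independent of $c_1\le1$. The definition of $\Gamma$ and the assumption $n\le p$ give
\[
n\kappa^2\le c_1\sqrt{sp},\qquad n\kappa^2s/p\le c_1\sqrt p,\qquad n\kappa^4s^2/p^2\le c_1^2.
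\]
Substitute $G=\E G+Z$ in \eqref{chi}, and use $2\sqrt{sp}\,|Z_{11}Z_{22}|\le sZ_{11}^2+pZ_{22}^2$. The exponent is at most $Cc_1W$, so $\chi^2\lesssim c_1$.

Combining the three steps, the two mixtures are within total variation $0.02+\kappa+C/p+C\sqrt{c_1}\le1/2$. This completes the proof.\qed

\subsection{Reference material}

The symmetrization, contraction and bounded differences inequalities are in Boucheron, Lugosi and Massart (2013). We also use the following results.

\begin{thmx}[Median of means; see Devroye et al., 2016]\label{mm}
Split $N\ge B$ i.i.d.\ variables of variance at most $v$ into $B$ blocks of size $\lfloor N/B\rfloor$. With probability at least $1-e^{-B/8}$, the median of the block means is within $\sqrt{8vB/N}$ of the mean.
\end{thmx}

\begin{thmx}[von Bahr and Esseen, 1965]\label{vbe}
For independent centered variables $\xi_i$ and $1\le r\le2$, we have $\E|\sum_i\xi_i|^r\le2\sum_i\E|\xi_i|^r$.
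\end{thmx}

\begin{thmx}[Vershynin, 2018, Chapter 4]\label{net}
The unit sphere of $\R^d$ has a $1/4$-net with at most $9^d$ points. For a symmetric matrix $A$, the norm $\|A\|$ is at most twice the maximum of $|u^TAu|$ over such a net.
\end{thmx}

\begin{thmx}[Tsybakov, 2009, Theorem 2.15]\label{fuzzy}
Suppose $\theta\le\theta_0$ under one prior on a model, and $\theta\ge\theta_0+\Delta$ under another. If the two mixture laws of the sample have total variation distance at most $1/2$, or $\chi^2$-divergence at most $e$, then the minimax absolute error is at least an absolute constant times $\Delta$.
\end{thmx}

\begin{thmx}[Bernstein; Boucheron, Lugosi and Massart, 2013, Section 2.8]\label{bern}
Let the $\xi_i$ be independent, with $\sum_i\E|\xi_i|^l\le l!\,vb^{l-2}/2$ for all integers $l\ge2$. Then $\PP\{|\sum_i(\xi_i-\E\xi_i)|>y\}\le2\exp\{-y^2/(2v+2by)\}$.
\end{thmx}

\section*{References}
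{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., Negahban, S. and Wainwright, M. (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \emph{NeurIPS}.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.

Cherapanamjeri, Y., Tripuraneni, N., Bartlett, P. and Jordan, M. (2022). Optimal mean estimation without a variance. \emph{COLT}.

Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49.

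Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.

Dicker, L. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101.

Fan, J., Weng, H. and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

Ghai, U., Hazan, E. and Singer, Y. (2020). Exponentiated gradient meets gradient descent. \emph{ALT}.

Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Joly, E. and Lugosi, G. (2016). Robust estimation of U-statistics. \emph{Stochastic Process. Appl.} 126.

Juditsky, A., Kulunchakov, A. and Tsyntseus, H. (2020). Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.

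Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Liu, L., Li, T. and Caramanis, C. (2019). High dimensional robust M-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47.

Merad, I. and Ga\"iffas, S. (2022). Robust methods for high-dimensional linear learning. arXiv:2208.05447.

Tajdini, A., Lee, J., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.

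Zhou, K., Zhang, X., Zhang, W. and Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.
\par}

\end{document}
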